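# The simple score estimator for arbitrary monotone link functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple score estimator (SSE) in the monotone single index model has been studied for a continuously differentiable link, bounded covariates of fixed dimension and a response with exponential moments, in a neighborhood of the true index. We derive its limit distribution without any smoothness or strict monotonicity of the link, assuming only a moment of order $p>2$ for the response. The covariates may be unbounded, and the estimator is defined on the whole sphere. The limit is a normal vector plus a term generated by the flat parts of the link, which is missing from the earlier statements. A modification based on ranks removes this term. For isotropic log-concave covariates we prove the optimal error bound $\sqrt{d/n}$ for all $d\le n$, and we find the exact error when $d\to\infty$ and $d=o(n)$. For standard normal covariates we obtain asymptotic normality throughout this range.

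*AMS subject classifications:* 62G05, 62G20, 62E20.

*Keywords:* single index model, isotonic regression, score equation, greatest convex minorant, increasing dimension.

## 1. Introduction

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, $d\ge2$, where
$$Y=\psi_0(U)+\varepsilon,\qquad U=\alpha_0^TX,\qquad E(\varepsilon\mid X)=0 .$$
Both the unit vector $\alpha_0$ and the nondecreasing link $\psi_0$ are unknown. For a unit vector $\alpha$, let $\hat\psi_{n,\alpha}$ be the isotonic regression of the $Y_i$ on the $\alpha^TX_i$, and put
$$S_n(\alpha)=\frac1n\sum_{i=1}^nX_i\{Y_i-\hat\psi_{n,\alpha}(\alpha^TX_i)\}.$$

Balabdaoui, Groeneboom and Hendrickx [3] introduced the SSE as an approximate root of a score equation built on $S_n$. Groeneboom [9] treated its Lagrange form, in which one takes a crossing of zero of
$$\alpha\mapsto\Pi_\alpha S_n(\alpha),\qquad \Pi_\alpha=I-\alpha\alpha^T. \tag{1.1}$$
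A crossing of zero is a point such that, on each of its neighborhoods, every coordinate has infimum $\le0$ and supremum $\ge0$. Balabdaoui and Groeneboom [2] minimize $\|S_n\|$ instead. A minimizer exists because $S_n$ takes finitely many values.

The main result, Theorem 5.1 in [9] and Theorem 3.2 in [2], is
$$\sqrt n(\hat\alpha_n-\alpha_0)\to_d N(0,A^-\Sigma A^-). \tag{1.2}$$
Here $A^-$ is the Moore–Penrose inverse of $A=E\{\psi_0'(U)\operatorname{Cov}(X\mid U)\}$, and $\Sigma$ is the covariance matrix of $\varepsilon\{X-E(X\mid U)\}$. It is assumed that $d$ is fixed, $X$ is bounded, $Y$ has exponential moments and $\psi_0$ is continuously differentiable. It is also assumed that $E(Y\mid\alpha^TX=u)$ is monotone in $u$ for $\alpha$ near $\alpha_0$, and that an identifiability condition and a rank condition hold. Consistency is proved in an unspecified neighborhood of $\alpha_0$.

We use only the following conditions, in which $f_U$ is the density of $U$.

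* **(A1)** $E|Y|^p<\infty$ for some $p>2$, and $\psi_0(U)$ is not almost surely constant.
* **(A2)** Either **(a)** $X$ has a log-concave density, or **(b)** $X$ is supported on a convex body, on which it has a Lipschitz density bounded away from zero, and $\psi_0(U)$ is bounded.
* **(A3)** In case (a), $\int f_U^\theta\,d\psi_0<\infty$ for some $\theta\in(0,1)$.

Integrals with respect to $d\psi_0$ run over the interior of the support of $U$. The conditions of [2, 3, 9] imply (A1) and (A2)(b). Condition (A3) holds for every link of polynomial growth on $\mathbb R$, and it follows from (A1) if $X$ is normal. It is a slight strengthening of the finiteness of the matrix
$$A=\int\operatorname{Cov}(X\mid U=u)f_U(u)\,d\psi_0(u), \tag{1.3}$$
which is our definition of $A$ from now on. The link may have jumps, a singular component and infinitely many flat parts.

Our results are as follows.

1. The global minimizer of $\|S_n\|$ is $\sqrt n$ consistent. For isotropic log-concave $X$ its error is of order $\sqrt{d/n}$ for all $d\le n$, without logarithmic factors (Theorem 4.1).
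2. We determine its limit distribution, which is also that of the Lagrange version (Theorem 5.1(i)). It is (1.2) for strictly increasing links. In general it has an additional, non-normal term.
3. We obtain a linear expansion and the exact error when $d\to\infty$ and $d=o(n)$ (Theorem 5.1(ii)). For standard normal covariates this gives asymptotic normality in the same range (Corollary 5.1).
4. A tilted score estimator, which uses no smoothing, satisfies (1.2) also in the presence of flat parts (Theorem 6.1).

The theory of [3] was extended to partially linear models in [17]. In increasing dimension, Fan et al. [7] obtain the rate $\sqrt{d/n}$ for rank estimators under smoothness conditions, and normality under a much stronger restriction than $d=o(n)$. Sawaya et al. [14] treat a different estimator, with normal covariates and a smooth link, when $d$ is proportional to $n$.

Flat parts are known to produce non-normal limits for linear functionals of the Grenander estimator [10]. Step 3 of our main proof adapts the directional differentiability of the concave majorant [4] to an estimated ordering. The use of the two inner products in Lemma 3.4 goes back to the Isotron of Kalai and Sastry [11].

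The proofs in [2, 3, 9] rest on the $L_2$ rate of $\hat\psi_{n,\alpha}$ and on derivatives of $E(Y\mid\alpha^TX=u)$. We use neither. We write $S_n$ in terms of two cumulative sum diagrams on the quantile scale, which can be controlled by empirical processes indexed by half-spaces.

## 2. An illustrative example

Let $d=2$ and $\alpha_0=(1,0)^T$, and let $X$ have a density proportional to $e^{x_1+x_2}$ on the triangle $0\le x_2\le x_1\le1$. Let $\psi_0(u)=(u-\frac12)_+^3$, and let $\varepsilon$ be standard normal and independent of $X$.

This model satisfies the conditions stated in Theorem 5.1 of [9], with A1–A6 as in the arXiv version of [3]. Only the monotonicity of $E(Y\mid\alpha^TX=u)$ and the identifiability condition need comment. Let $0<|\beta|<1$. Given $X_1+\beta X_2=u$, the variable $X_1$ has a density proportional to $e^{(1-1/\beta)x_1}$ on an interval whose endpoints are nondecreasing in $u$. So it is stochastically increasing in $u$. It is also nondegenerate, which gives $E\operatorname{Cov}(X_1,\psi_0(X_1)\mid X_1+\beta X_2)>0$.

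Nevertheless (1.2) fails. By Theorem 5.1 below,
$$\sqrt n\,\hat\alpha_{n,2}\to_d A_{22}^{-1}\Big\{Z_2-\int_0^{t_0}(W-\check W)\,d\mu_2\Big\},\qquad t_0=P(X_1\le\tfrac12).$$
Here $W$ is Brownian motion, $\check W$ is its greatest convex minorant on $[0,t_0]$, and $Z_2$ is centered normal and independent of $W$. Further, $\mu_2(t)$ is the mean of $X_2$ given that $X_1$ equals its $t$-quantile.

Since $\mu_2$ is strictly increasing, the integral is positive. It is nondegenerate by the proof of Theorem 5.1(i). So the limit has a negative mean, and by Cramér's decomposition theorem it is not normal. The proof in [9] bounds the error of a step function approximation of $E(X\mid\alpha^TX)$ by the error of $\hat\psi_{n,\alpha}$, and this step needs a link whose derivative stays away from zero.

For comparison, let $X\sim N(0,I)$, with the same errors. Then the additional term vanishes and $A=E(UY)\Pi_{\alpha_0}$. For $\psi_0(u)=u^3$ we get the covariance matrix $\Pi_{\alpha_0}/9$. This proves the value $2/27=0.0741$ given for $d=3$ in Table 1 of [9], a model to which the theorem there does not apply because $X$ is unbounded. For $\psi_0(u)=1\{u>0\}$ we get $2\pi\,\Pi_{\alpha_0}$.

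## 3. The underlying model on the quantile scale

We assume (A1) and (A2) throughout. By translation and scaling we may take $EX=0$, $EY=0$ and $E|Y|^p=1$ in the proofs. The letters $\alpha,e,v$ denote unit vectors, and
$$\delta=\|\alpha-\alpha_0\|,\qquad w(t)=\min(t,1-t).$$
Constants $K$ may change from line to line. They may depend on the exponents and probability levels involved and on the law of $(X,Y)$. *If $X$ is log-concave and isotropic (has covariance matrix $I$), they depend neither on this law nor on $d$*, except through the integral in (A3) where that condition is used.

We use three facts about log-concavity.

* Marginals of log-concave functions are log-concave [13].
* Isotropic log-concave densities on $\mathbb R^k$ are bounded by $K_ke^{-\|x\|/K_k}$ ([12], Theorem 5(a) of the arXiv version).
* Weak convergence of log-concave densities to a density implies uniform convergence on closed sets of continuity points of the limit ([15], Theorem 2.1). Hence every sequence of isotropic log-concave densities on $\mathbb R^k$ has a subsequence converging in this way to such a density.

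In particular, in both cases of (A2), the orthogonal projections of $X$ on subspaces of dimension at most 3 have densities bounded by
$$Ke^{-\|x\|/K}. \tag{3.1}$$

Let $F_\alpha$, $f_\alpha$ and $Q_\alpha$ be the distribution function, density and quantile function of $\alpha^TX$. Put $T_\alpha=F_\alpha(\alpha^TX)$ and
$$j_\alpha=f_\alpha\circ Q_\alpha,\qquad \mu_\alpha(t)=E(X\mid T_\alpha=t),\qquad J_\alpha(t)=j_\alpha(t)\operatorname{Cov}(X\mid T_\alpha=t),$$
$$M_\alpha(t)=EX1\{T_\alpha\le t\},\qquad C_\alpha(t)=EY1\{T_\alpha\le t\}.$$
Let $\ell_\alpha=j_\alpha$ in case (a) and $\ell_\alpha=1$ in case (b), and let $\sigma_\alpha=1+\log^+(1/\ell_\alpha)$.

We write GCM for the greatest convex minorant, and put $G_\alpha=\mathrm{GCM}\,C_\alpha$ and $g_\alpha=G_\alpha'$. The subscript is dropped when $\alpha=\alpha_0$. Thus $g=\psi_0\circ Q$, $G=C$ and $A=\int J\,dg$. Under (A3) we have $\int\ell^\theta dg<\infty$ in both cases. The population score is
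$$S(\alpha)=EXY-\int_0^1\mu_\alpha g_\alpha\,dt=EXY+\int M_\alpha\,dg_\alpha ,\qquad S(\alpha_0)=0.$$

We need two elementary properties of convex functions. The first is a weighted form of Marshall's lemma. If $b$ is concave, then
$$|x-y|\le b\quad\Longrightarrow\quad|\mathrm{GCM}\,x-\mathrm{GCM}\,y|\le b, \tag{3.2}$$
because $\mathrm{GCM}\,y-b$ is a convex minorant of $x$.

Secondly, let $H$ be convex with $-Kw^{1-1/p}\le H\le0$. Then $|H'|\le|H|/w\le Kw^{-1/p}$, and summation over dyadic intervals gives
$$\int_{\{w\le x\}}w^{s}\,dH'\le Kx^{s-1/p},\qquad s>1/p. \tag{3.3}$$
By Hölder's inequality and (3.2), this applies to $G_\alpha$. Together with the next lemma, these bounds make the boundary terms vanish in our integrations by parts.

**Lemma 3.1.** *For all $\alpha$, $v$ and $t\in(0,1)$:*

(i) *$\ell_\alpha$ is concave, $w/K\le j_\alpha\le K$, and $E(|v^TX|^r\mid T_\alpha=t)\le K\sigma_\alpha(t)^r$ for each $r\ge1$. In particular $\sigma_\alpha\le K\log(e/w)$.*

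(ii) *$|E(Y\mid T_\alpha=t)|\le Kw(t)^{-1/p}$.*

(iii) *$\mu_\alpha$ is locally Lipschitz, and $\|\mu_\alpha'\|\le K\sigma_\alpha/w$ almost everywhere.*

*Proof. Case (a).* The derivative $j_\alpha'=(\log f_\alpha)'\circ Q_\alpha$ is nonincreasing. So $j_\alpha$ is concave, and $j_\alpha\ge w\sup j_\alpha\ge w/K$. Concavity and positivity also give
$$|\ell_\alpha(s)/\ell_\alpha(t)-1|\le|s-t|/w(t). \tag{3.4}$$
By (3.1), $j_\alpha\le K$ and $P(|v^TX|>y\mid T_\alpha=t)\le Ke^{-y/K}/j_\alpha(t)$. This proves (i).

For (ii), let $B$ be a half-space and let $\pi(s)=P(X\in B\mid T_\alpha=s)$. The function $(1-\pi)j_\alpha$ is a log-concave function composed with $Q_\alpha$, so it is unimodal. Hence it does not exceed its value at $t$ on at least one side of $t$. For $s$ on that side with $|s-t|\le w(t)\pi(t)/2$, (3.4) gives
$$1-\pi(s)\le\frac{1-\pi(t)}{1-\pi(t)/2}\le1-\frac{\pi(t)}2 .$$
Therefore $P(X\in B)\ge w(t)\pi(t)^2/4$. Apply this to the half-spaces $\{\pm\psi_0(U)>y\}$, which have probability at most $y^{-p}$. Since $p>2$, we get
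$$|E(Y\mid T_\alpha=t)|\le2\int_0^\infty\min\{1,2w(t)^{-1/2}y^{-p/2}\}\,dy\le Kw(t)^{-1/p}.$$

For (iii), the function $k(x)=\log(1+e^x)$ is convex and log-concave, and $k(x)-k(-x)=x$. Fix $t$, put $y=\sigma_\alpha(t)$, and define the log-concave functions
$$N_\pm(u)=f_\alpha(u)E\{k(\pm v^TX/y)\mid\alpha^TX=u\}.$$
Then $v^T\mu_\alpha=\{y(N_+-N_-)/f_\alpha\}\circ Q_\alpha$.

Consider the interval $|u-Q_\alpha(t)|\le w(t)/\{4j_\alpha(t)\}$. On it, (3.4) gives $f_\alpha/j_\alpha(t)\in[\frac12,2]$. Part (i) and Jensen's inequality then give $N_\pm/f_\alpha\in[1/K,K]$. So the concave functions $\log N_\pm$ and $\log f_\alpha$ oscillate by at most $K$ on this interval, and their slopes at its center are at most $Kj_\alpha(t)/w(t)$ in absolute value. Since $Q_\alpha'=1/j_\alpha$, (iii) follows.

*Case (b).* Only (iii) and the lower bound on $j_\alpha$ need proof. Let $[u_-,u_+]$ be the range of $\alpha^TX$. Let $\mathcal X_u$ be the section of the support at height $u$, projected on $\alpha^\perp$. By symmetry it suffices to consider $u_-<u'<u\le Q_\alpha(\frac12)$, so that $u_+-u\ge1/K$. Put $x=(u-u')/(u-u_-)$. Convexity gives the following.

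* Joining a fixed interior ball to a lowest or a highest point shows that $\mathcal X_u$ contains a ball of radius $(u-u_-)/K$.
* Joining $\mathcal X_{u'}$ to a highest point shows that $|\mathcal X_{u'}|\le K|\mathcal X_u|$ and that $\mathcal X_{u'}$ lies within distance $K(u-u')$ of $\mathcal X_u$. So $\mathcal X_{u'}$ lies in the dilation of $\mathcal X_u$ by $1+Kx$ about the center of the ball.
* Joining $\mathcal X_u$ to a lowest point shows that $|\mathcal X_{u'}|\ge(1-x)^{d-1}|\mathcal X_u|$.

Hence $|\mathcal X_u\triangle\mathcal X_{u'}|\le Kx|\mathcal X_u|$. As the density is Lipschitz and bounded below, the conditional means of $X$ at $u$ and $u'$ differ by at most $Kx$. Moreover $F_\alpha(u)\le K(u-u_-)f_\alpha(u)$. These two bounds give $\|\mu_\alpha'(t)\|\le K/t$ and $j_\alpha(t)\ge t/K$ for $t\le\frac12$. ∎

If $e\perp\alpha$, the conditional density of $e^TX$ given $T_\alpha=t$ is at most $K/j_\alpha(t)$. A density bounded by $m$ has variance at least $1/(12m^2)$. So
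$$e^TJ_\alpha(t)e\ge w(t)^3/K,\qquad e\perp\alpha. \tag{3.5}$$
Define the signal strength
$$\kappa=\int\{t(1-t)\}^3\,dg(t)>0 .$$
Under (A3) we have $\|A\|\le K$, because $\|J\|\le K\ell\sigma^2$. Also $A\alpha_0=0$, and $e^TAe\ge\kappa/K$ for $e\perp\alpha_0$. So $A$ automatically has rank $d-1$.

**Lemma 3.2.** *For each $t$, the map $\alpha\mapsto M_\alpha(t)$ is differentiable on the sphere, with derivative $-J_\alpha(t)$. On each compact $L\subset(0,1)$, $J$ is continuous and*
$$\sup_{t\in L}\|M_\alpha(t)-M(t)+J(t)(\alpha-\alpha_0)\|=o(\delta). \tag{3.6}$$
*The remainder and the modulus of continuity of $J$ in operator norm are uniform over isotropic log-concave laws in all dimensions. Furthermore, for each $r\ge0$ and all $t,\alpha,\alpha',v$,*
$$E|v^TX|^r\,\big|1\{T_\alpha\le t\}-1\{T_{\alpha'}\le t\}\big|\le K\|\alpha-\alpha'\|. \tag{3.7}$$

*Proof.* For $\delta\le1$, $\alpha$ is a positive multiple of $\alpha_0+\beta e$, with $e\perp\alpha_0$ and $0\le\beta\le2\delta$. Put $V=e^TX$ and $u=Q(t)$, and write $\{T_\alpha\le t\}=\{U+\beta V\le c\}$. By (3.1),
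$$|F(c)-t|\le P(|U-c|\le\beta|V|)\le K\beta. \tag{3.8}$$
So $c-u=O(\beta)$ for $t\in L$.

Let $f_X$ be the density of $X$, and let $k$ be continuous and of polynomial growth. Along any sequence on which $\beta\to0$ and $t\in L$ and $e$ converge,
$$
\begin{aligned}
Ek(X)(1\{T_\alpha\le t\}-1\{T\le t\})&=\int_{\alpha_0^\perp}\int_u^{c-\beta e^Tz}(kf_X)(x\alpha_0+z)\,dx\,dz\\
&=j(t)E\{k(X)(c-u-\beta V)\mid T=t\}+o(\beta).
\end{aligned}
$$
This follows by dominated convergence. Indeed $f_X$ has an exponential envelope, and it is continuous at almost every point of a hyperplane through the interior of its support. The same argument shows that $J$ is continuous.

Taking $k=1$ gives $c-u=\beta e^T\mu(t)+o(\beta)$. Taking $k(x)=v^Tx$ then gives (3.6). These statements involve only the projection of $X$ on the span of $\alpha_0,e,v$. If that projection varies through isotropic log-concave laws, we pass to a subsequence on which the densities converge, and the same dominated convergence argument applies. This proves the uniformity.

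The link played no role, so the argument applies at every base point $\alpha$. With absolute values inside the integral, it shows that the left side of (3.7), divided by $\|\alpha-\alpha'\|$, has upper limit at most $Kj_\alpha\sigma_\alpha^{r+1}\le K$ as $\alpha'\to\alpha$. The left side is a pseudometric, so (3.7) follows by moving along a great circle. ∎

Let $\Delta_\alpha(s,t)=\min(s,t)-P(T\le s,T_\alpha\le t)\ge0$. Hoeffding's covariance identity gives
$$C_\alpha(t)-G(t)=\int\Delta_\alpha(s,t)\,dg(s). \tag{3.9}$$
In particular $C_\alpha\ge G_\alpha\ge G$. The next lemma shows that, unlike $M_\alpha$, the diagram $C_\alpha$ does not move to first order, except at jumps of $g$.

**Lemma 3.3.** *Let $\delta\le1$. For every $\theta'\in(0,1)$ we have $\|M_\alpha-M\|\le K\delta\ell^{\theta'}$. Under (A3) we also have $C_\alpha-G\le K\delta$ and, as $\delta\to0$:*

(i) *$(C_\alpha-G)(\tau)=o(\delta)$ if $\tau$ tends to a continuity point of $g$ in $(0,1)$;*

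(ii) *$\int_0^1(C_\alpha-G)\,\sigma/w\;dt=o(\delta)$.*

*Proof.* We keep the notation of the previous proof, and first show that
$$\Delta_\alpha(t,t)\le K\delta\,\ell(t)\sigma(t). \tag{3.10}$$
In case (b) this is (3.7). In case (a), the sets $\{U+\beta V\le u\}$ and $\{T_\alpha\le t\}$ are nested, and therefore $\Delta_\alpha(t,t)\le P(|U-u|\le\beta|V|)$.

Let $y$ be a sufficiently large multiple of $\sigma(t)$. By (3.1), the part of this probability with $|V|>y$ is at most $K\beta j(t)$. If $2\beta yj(t)<w(t)$, then (3.4) gives $P(|U-u|\le\beta y)\le4\beta yj(t)$. Otherwise $\Delta_\alpha(t,t)\le w(t)\le2\beta yj(t)$. This proves (3.10). The bound on $M_\alpha-M$ follows from (3.10), (3.7) with large $r$, and Hölder's inequality.

Next we show that
$$\Delta_\alpha(s,t)\le K\delta^2/|s-t|. \tag{3.11}$$
We have $\Delta_\alpha(s,t)\le\Delta_\alpha(s,s)\le K\delta$, so we may assume that $|s-t|$ exceeds a large multiple of $\delta$. Let $s<t$; the other case is symmetric. Then $c-Q(s)\ge(t-s)/K$ by (3.8). By (3.1),
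$$\Delta_\alpha(s,t)=P(c-\beta V<U\le Q(s))\le K\int\{\beta|x|-c+Q(s)\}_+e^{-|x|/K}dx\le\frac{K\beta^2}{c-Q(s)} ,$$
which proves (3.11).

Put $s'=s\wedge t$ and $t'=s\vee t$. Combining (3.11) with $\Delta_\alpha(s,t)\le\min(s',1-t',K\delta)$ gives
$$\Delta_\alpha(s,t)^2\le K\delta^2\min\Big\{\frac{s'}{t'},\frac{1-t'}{1-s'}\Big\}\le K\delta^2e^{-|z(s)-z(t)|/2},\qquad z(t)=\log\frac t{1-t}.$$
Fix $\theta'\in(\theta,1)$. Taking a weighted geometric mean with (3.10), we get for some $\nu>0$
$$\Delta_\alpha(s,t)/\delta\le K\ell(s)^{\theta'}e^{-\nu|z(s)-z(t)|}.$$
By (3.4), $\sigma(t)\le\sigma(s)+|z(s)-z(t)|$. Also $dt/w\le dz$. So the integral of the right side against $\sigma(t)\,dt/w(t)$ is at most $K\ell(s)^{\theta'}\sigma(s)\le K\ell(s)^\theta$, which is $dg$-integrable. The remaining assertions follow from (3.9), (3.11) and dominated convergence. ∎

The last lemma of this section replaces the local identifiability condition of [9] by a global inequality.

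**Lemma 3.4.** *The function $S$ is continuous, and for all $\alpha$,*
$$\alpha^TS(\alpha)\le0,\qquad \alpha_0^TS(\alpha)\ge\kappa\delta^2/K .$$
*Consequently $\|S(\alpha)\|\ge\kappa\delta/K$ on the sphere, and $\|\Pi_\alpha S(\alpha)\|\ge\kappa\delta/K$ on the hemisphere $\alpha^T\alpha_0\ge0$.*

*Proof.* By (3.7) and (3.2), $M_\alpha$ and $G_\alpha$ are continuous in $\alpha$ in the supremum norm. So $S$ is continuous by (3.3). Integration by parts gives
$$\alpha^TS(\alpha)=-\int(C_\alpha-G_\alpha)\,dQ_\alpha\le0,$$
$$\alpha_0^TS(\alpha)=\int(G_\alpha-G)\,dQ+\int\alpha_0^T(M_\alpha-M)\,dg_\alpha. \tag{3.12}$$

Along the great circle $\alpha(\vartheta)=\alpha_0\cos\vartheta+e\sin\vartheta$, $0\le\vartheta\le\pi$, we have $\alpha_0=\alpha\cos\vartheta-\dot\alpha\sin\vartheta$. By Lemma 3.2 and (3.5),
$$\frac d{d\vartheta}\alpha_0^TM_{\alpha}(t)=\sin\vartheta\;\dot\alpha^TJ_\alpha(t)\dot\alpha\ge\sin\vartheta\;w(t)^3/K.$$
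Thus $\alpha_0^T(M_\alpha-M)\ge\delta^2k/K$, where $k(t)=\{t(1-t)\}^3$. On the other hand, since $Q'\ge1/K$,
$$\kappa=\int k\,dg_\alpha+\int k''(G-G_\alpha)\,dt\le\int k\,dg_\alpha+K\int(G_\alpha-G)\,dQ.$$
As $\delta\le2$, (3.12) yields $\kappa\delta^2\le K\alpha_0^TS(\alpha)$. For the last two assertions, take the inner product with $\alpha_0-\alpha$ and with $\Pi_\alpha\alpha_0$, respectively. Both vectors have norm at most $\delta$. ∎

## 4. Consistency and rate of convergence of the SSE

From now on $\rho=\sqrt{d/n}$.

**Theorem 4.1.** *Assume (A1) and (A2), and let $d\le n$ and $\eta>0$. With probability at least $1-\eta$,*
$$\sup_\alpha\|S_n(\alpha)-S(\alpha)\|\le K\|Y-EY\|_p\sqrt{d/n},$$
*and every minimizer $\hat\alpha_n$ of $\|S_n\|$ over the unit sphere satisfies*
$$\|\hat\alpha_n-\alpha_0\|\le K\,\frac{\|Y-EY\|_p}{\kappa}\sqrt{\frac dn}.$$
*If $X$ is isotropic and log-concave, $K$ depends only on $p$ and $\eta$.*

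**Remark 4.1.** The order $\sqrt{d/n}$ is already the minimax rate in the linear submodel with normal covariates and errors.

We first express $S_n$ in terms of cumulative sum diagrams. Fix $\alpha$. For $t\in(0,1)$, let $u$ be an empirical $t$-quantile of the $\alpha^TX_i$. Let $\chi_t$ be a convex combination of $1\{\alpha^Tx<u\}$ and $1\{\alpha^Tx\le u\}$ with $\mathbb P_n\chi_t=t$, where $\mathbb P_n$ is the empirical measure. Let $\chi_0=0$ and $\chi_1=1$. Define
$$C_n(t)=\mathbb P_n(Y-\bar Y)\chi_t,\qquad M_n(t)=\mathbb P_n(X-\bar X)\chi_t,\qquad \hat G=\mathrm{GCM}\,C_n,\qquad\hat g=\hat G'.$$
All of these depend on $\alpha$. The slopes of $\hat G$ are the centered isotonic fitted values, also when there are ties. Writing $c_n$ for the sample covariance of $X$ and $Y$, we therefore have
$$S_n(\alpha)=c_n-\int_0^1M_n'\hat g\,dt=c_n+\int M_n\,d\hat g. \tag{4.1}$$
With $\tau_t=P\chi_t$,
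$$\tau_t-t=-(\mathbb P_n-P)\chi_t,\qquad C_n(t)=(\mathbb P_n-P)Y\chi_t-t\bar Y+C_\alpha(\tau_t), \tag{4.2}$$
and the analogous identity holds for $M_n$.

Fix $q$ and $a$ with $1/p+1/q<a<1/2$, and put
$$\gamma=a-1/p>1/q,\qquad\gamma'=a-1/q>1/p.$$

**Lemma 4.1.** *There is an event $\Omega_n$ of probability at least $1-\eta$ on which $\|c_n-EXY\|\le K\rho$ and the following hold.*

(i) *Let $(\xi,r)$ be $(1,\infty)$, $(Y,p)$ or $(v^TX,q)$, with $v$ arbitrary. For every intersection $B$ of at most two open or closed half-spaces,*
$$|(\mathbb P_n-P)\xi1_B|\le K\rho\,(PB\vee\rho^2)^{a-1/r}.$$

(ii) *For all $\alpha$, $|C_n-C_\alpha|\le K\rho w^\gamma$ and $\|M_n-M_\alpha\|\le K\rho w^{\gamma'}$. Moreover $|C_n|\le Kw^{1-1/p}$.*

*Proof.* Intersections of at most three half-spaces of $\mathbb R^{d+1}$ form a class of VC dimension at most $Kd$. For such a class, Corollary 5.1 of [6] and Theorem 2.6.4 of [16] give
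$$E\sup_{PB\le s}|\mathbb P_nB-PB|\le K\{\rho\sqrt{s\log(e/s)}+\rho^2\log(e/s)\},\qquad 0<s\le1 .$$
Divide by $\rho s^a$ and sum over dyadic $s\ge\rho^2$. By Markov's inequality, with probability at least $1-\eta/3$, all sets in the class satisfy
$$|\mathbb P_nB-PB|\le K\rho(PB\vee\rho^2)^a. \tag{4.3}$$
Markov's inequality also gives, with probability at least $1-\eta/3$, the bound on $c_n$ together with $\mathbb P_n|Y|^p\le K$ and $\mathbb P_n\|X\|^q\le Kd^{q/2}$.

We next bound $b_k=\max_{|E|\le k}\|\sum_{i\in E}X_i\|$ by the decoupling argument of Bourgain [5]; see also [1]. Let $E_1,E_2$ be disjoint index sets of size at most $k$, and let $e$ be the direction of $\sum_{E_2}X_i$. By independence and (3.1), $E\exp(\sum_{E_1}e^TX_i/K)\le2^k$. There are at most $(en/k)^{2k}$ such pairs. So with probability at least $1-\eta/3$, for all $k$ and all pairs,
$$\Big\langle\sum_{E_1}X_i,\sum_{E_2}X_i\Big\rangle\le Kb_k\,k\log(en/k).$$
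Averaging over the splittings of a set $E$ into two parts gives
$$b_k^2\le\max_{|E|\le k}\sum_E\|X_i\|^2+Kb_k\,k\log(en/k).$$
By Hölder's inequality the first term is at most $Knd(k/n)^{1-2/q}$. Hence, for $\xi=v^TX$,
$$\frac1n\Big|\sum_{i\in E}\xi_i\Big|\le K(t^{1-1/r}+\rho t^{1/2-1/r})\qquad\text{if }|E|\le nt. \tag{4.4}$$
For $\xi=Y$, Hölder's inequality gives (4.4) without the second term. This proves the last bound in (ii).

For $\xi=1$, (i) is (4.3). In the other cases we treat $\xi_+$; the negative part is the same. Put $s=PB\vee\rho^2$ and $y_0=\rho^{-2/r}$. Integrating (4.3) over the sets $B\cap\{\xi>y\}$ gives, since $ar>1$,
$$|(\mathbb P_n-P)(\xi_+\wedge y_0)1_B|\le K\rho\int_0^{y_0}\min(s,y^{-r})^a\,dy\le K\rho s^{a-1/r}.$$
By (4.3), $\mathbb P_n(\xi>y_0)\le K\rho^{1+2a}$. So (4.4) and Hölder's inequality give
$$(\mathbb P_n+P)\xi1\{\xi>y_0\}\le K\rho^{(1+2a)(1-1/r)}\le K\rho s^{a-1/r}.$$
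This proves (i).

For (ii), by symmetry let $t\le\frac12$, and let $K_1$ be a large constant. If $t^{1-a}\ge K_1\rho$, then $t\ge\rho^2$, and (4.3) gives $|\tau_t-t|\le\frac13\max(t,\tau_t)$. Hence $\tau_t\in[t/2,3t/2]$ and $|\tau_t-t|\le K\rho t^a$. Now (ii) follows from (4.2), part (i), and the bound $|E(\xi\mid T_\alpha=s)|\le Kw(s)^{-1/r}$ of Lemma 3.1.

If $t^{1-a}<K_1\rho$, we bound the empirical and the population diagram separately. Both are at most the right side of (4.4), which in this range is at most $K\rho t^{a-1/r}$. ∎

*Proof of Theorem 4.1.* By (4.1) and two integrations by parts,
$$S_n(\alpha)-S(\alpha)=c_n-EXY+\int(M_n-M_\alpha)\,d\hat g+\int(\hat G-G_\alpha)\,d\mu_\alpha.$$
We work on $\Omega_n$, where (3.3) applies to $\hat G$. The first integral has norm at most $K\rho\int w^{\gamma'}d\hat g\le K\rho$. By (3.2), $|\hat G-G_\alpha|\le K\rho w^\gamma$. So the second integral has norm at most $K\rho\int w^{\gamma-1}\sigma_\alpha\,dt\le K\rho$. This proves the first bound. By Lemma 3.4,
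$$\kappa\|\hat\alpha_n-\alpha_0\|/K\le\|S(\hat\alpha_n)\|\le\|S_n(\alpha_0)\|+K\rho\le K\rho.\qquad∎$$

## 5. The asymptotic distribution of the SSE

A *flat* is a maximal open interval of $(0,1)$ on which $g$ is constant. For a bounded function $x$ on $[0,1]$, put
$$\mathcal Rx(t)=x(t)-\mathrm{GCM}_D\,x(t)$$
if $t$ lies in a flat with closure $D$, where the minorant is taken over $D$. Put $\mathcal Rx(t)=0$ otherwise. Define
$$\Phi(x)=\int_0^1\mathcal Rx(t)\,d\mu(t),\qquad \mu(t)=E(X\mid T=t),$$
$$Z_n=n^{-1/2}\sum_{i=1}^n\varepsilon_i\{X_i-\mu(T_i)\},\qquad W_n(t)=n^{-1/2}\sum_{i=1}^n\varepsilon_i1\{T_i\le t\}.$$
Let $(Z,W)$ be centered Gaussian with the same covariances as $(Z_n,W_n)$. So $Z\sim N(0,\Sigma)$, and $W$ is a continuous, time-changed Brownian motion.

**Theorem 5.1.** *Assume (A1)–(A3). Let $\hat\alpha_n$ minimize $\|S_n\|$ over the unit sphere, and let $A$ be given by (1.3).*

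(i) *If the law of $(X,Y)$ is fixed, then*
$$\sqrt n(\hat\alpha_n-\alpha_0)\to_d A^-\{Z-\Phi(W)\}.$$
*The same holds for any crossing of zero of (1.1) in the hemisphere $\alpha^T\alpha_0\ge0$, and such a crossing exists with probability tending to one.*

*The limit is $N(0,A^-\Sigma A^-)$ if $\Pi_{\alpha_0}\mu$ is constant on each flat, and in particular if $\psi_0$ is strictly increasing. If $\operatorname{Var}(\varepsilon\mid X)$ is a positive constant, constancy on each flat is also necessary for this.*

(ii) *Let $d\to\infty$ and $d/n\to0$. Let $X$ be isotropic and log-concave, and let the law of $(U,Y)$ be fixed. Then*
$$\|\hat\alpha_n-\alpha_0-n^{-1/2}A^-Z_n\|=o_p(\sqrt{d/n}),\qquad n\|\hat\alpha_n-\alpha_0\|^2=\operatorname{tr}(A^-\Sigma A^-)+o_p(d).$$

**Remark 5.1.** The Lagrange equation cannot identify $\alpha_0$ on the whole sphere. For $X\sim N(0,I)$, its population version also vanishes at $-\alpha_0$.

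We first check that $\Phi$ is well defined. Doob's inequality gives
$$E\sup_{s\le t}W_n(s)^2\le4E\varepsilon^21\{T\le t\}\le Kt^{1-2/p},$$
and a similar bound holds for the increments near 1. Since $\gamma<1/2-1/p$, dyadic summation gives $E\sup_t|W_n(t)-tW_n(1)|/w(t)^\gamma\le K$. The same holds for $W$. The operator $\mathcal R$ ignores affine functions, so (3.2) yields
$$E\,\mathcal RW_n(t)+E\,\mathcal RW(t)\le Kw(t)^\gamma. \tag{5.1}$$
By Lemma 3.1(iii), $E\|\Phi(W_n)\|+E\|\Phi(W)\|\le K$.

Both parts of the theorem rest on one expansion.

**Lemma 5.1.** *Let $\Xi_n=Z_n-\Phi(W_n)$. In both settings of Theorem 5.1, for every sequence $\delta_n\to0$,*
$$\sup_{\|\alpha-\alpha_0\|\le\delta_n}\frac{\|S_n(\alpha)-n^{-1/2}\Xi_n+A(\alpha-\alpha_0)\|}{\rho+\|\alpha-\alpha_0\|}\to_p0 .$$

*Proof.* We have $\int M\,d\hat g=\int\hat G\,d\mu$ and $\int G\,d\mu=-EXY$. So (4.1) becomes
$$S_n(\alpha)=c_n-EXY+\int(M_n-M_\alpha)\,d\hat g+\int(M_\alpha-M)\,d\hat g+\int(\hat G-G)\,d\mu. \tag{5.2}$$
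We treat the three integrals in turn. The second gives the drift, and the third contains the contribution of the flats.

Fix $\eta$ and work on $\Omega_n$. All $o(\cdot)$ terms are uniform over $\Omega_n$ and over $\delta\le\delta_n$. In setting (ii) the functions $g$, $\ell$ and $\sigma$ do not depend on $n$, so the estimates of Section 3 hold uniformly in $n$.

We have $|\tau_t-t|\le K\rho$. By (3.7), each half-space in $\chi_t$ differs from $\{T\le t\}$ by two wedges of probability $O(\rho+\delta)$. So Lemma 4.1(i) gives
$$(\mathbb P_n-P)\xi\chi_t=(\mathbb P_n-P)\xi1\{T\le t\}+o(\rho), \tag{5.3}$$
uniformly in $t$ and in $\xi\in\{1,Y,v^TX\}$. It also shows that the functions $t\mapsto\rho^{-1}(\mathbb P_n-P)\xi1\{T\le t\}$ are uniformly bounded and asymptotically equicontinuous.

Since $C_\alpha\ge G$ and $G-K\rho w^\gamma$ is convex,
$$G-K\rho w^\gamma\le\hat G\le C_\alpha+K\rho w^\gamma. \tag{5.4}$$
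Hence $\hat G\to G$ uniformly, and $\hat g\to g$ at continuity points of $g$.

Below, $L\subset(0,1)$ is a compact interval whose endpoints are continuity points of $g$. We let first $n\to\infty$ and then $L\uparrow(0,1)$. Define
$$\zeta^X(t)=(\mathbb P_n-P)\{X-\mu(t)\}(1\{T\le t\}-t),\qquad \zeta_c(t)=(\mathbb P_n-P)(Y-c)(1\{T\le t\}-t),$$
and $\zeta^Y(t)=\zeta_{g(t)}(t)$. A variance computation with Hölder's inequality gives
$$E\|\zeta^X(t)\|\le K\rho w(t)^{\gamma'},\qquad E|\zeta^Y(t)|\le K\rho w(t)^{\gamma}. \tag{5.5}$$

*Step 1.* By (3.6), the continuity of $J$ and Lemma 3.1(iii), uniformly on $L$,
$$M_\alpha(\tau_t)-M_\alpha(t)=\mu(t)(\tau_t-t)+o(\rho+\delta).$$
So (4.2) and (5.3) give $M_n-M_\alpha=\zeta^X+o(\rho+\delta)$ on $L$. The function $\zeta^X/\rho$ is bounded and asymptotically equicontinuous on $L$, and therefore $\int_L\zeta^X\,d(\hat g-g)=o(\rho)$. The integrals over $L^c$ are negligible by Lemma 4.1(ii), (5.5) and (3.3). Thus
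$$\int(M_n-M_\alpha)\,d\hat g=\int\zeta^X\,dg+o_p(\rho+\delta). \tag{5.6}$$

*Step 2.* By Lemma 3.2,
$$\int_L(M_\alpha-M)\,d\hat g=-\int_LJ\,dg\,(\alpha-\alpha_0)+o(\delta).$$
The complement of $L$ needs care, since $\hat g$ can be large near the endpoints. By Lemma 3.3 and Hölder's inequality, $\|M_\alpha-M\|\le Kb$, where
$$b=\min(\delta\ell^\theta,w^{1-1/q}).$$
This function is concave and vanishes at 0 and 1. Let $H$ be continuous and convex and vanish at 0 and 1. By Tonelli's theorem,
$$\int b\,dH'=\iint(s\wedge t-st)\,d(-b')(s)\,dH'(t)=\int(-H)\,d(-b').$$
So this integral decreases when $H$ increases. The lower bound in (5.4) now gives
$$\int b\,d\hat g\le\int b\,dg+K\rho\Big\{b(\tfrac12)+\int_0^1bw^{\gamma-2}dt\Big\}\le\delta\int\ell^\theta dg+o(\rho),$$
where we used $\gamma>1/q$ and dominated convergence.

For large $n$ we have $b=\delta\ell^\theta$ on $L$, so $\int_Lb\,d\hat g=\delta\int_L\ell^\theta dg+o(\delta)$. Subtracting, we get
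$$\int_{L^c}b\,d\hat g\le\delta\int_{L^c}\ell^\theta dg+o(\rho+\delta).$$
By (A3),
$$\int(M_\alpha-M)\,d\hat g=-A(\alpha-\alpha_0)+o(\rho+\delta). \tag{5.7}$$

*Step 3.* Let $t$ be a continuity point of $g$ that is not an endpoint of a flat. This excludes only countably many points. Put $c=g(t)$, let $\Gamma$ be the tangent of $G$ at $t$, and let $D=\{G=\Gamma\}$. Either $D=\{t\}$, or $D$ is the closure of a flat containing $t$. By (4.2) and (5.3), uniformly in $s\in[0,1]$,
$$C_n(s)=\Gamma(s)+\zeta_c(s)+(C_\alpha-\Gamma)(\tau_s)+o(\rho). \tag{5.8}$$
The third term is nonnegative. By Lemma 3.3(i) it is $o(\rho+\delta)$ at $s=t$, and uniformly on compact subsets of the interior of $D$.

Let $D'\ni t$ be closed intervals whose endpoints tend to those of $D$. Then
$$\mathrm{GCM}_{D'}\zeta_c(t)=\mathrm{GCM}_D\zeta_c(t)+o(\rho). \tag{5.9}$$
For $D=\{t\}$ this is the equicontinuity of $\zeta_c/\rho$. Otherwise, each minorant is the infimum of the values at $t$ of the chords. A dilation about $t$ by a factor tending to one maps either interval into the other and preserves the weights of a chord. So (5.9) again follows from equicontinuity.

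Let $[t_-,t_+]\ni t$ be a linear piece of $\hat G$, with $\hat G(t_\pm)=C_n(t_\pm)$. Since $\hat G\to G$, the function $G$ is linear on any limit of these intervals. So the distance from $t_\pm$ to $D$ tends to zero. Applying (5.8) at $t_\pm$, and (5.9) with $D'=D\cup[t_-,t_+]$, we obtain
$$\hat G(t)\ge G(t)+\mathrm{GCM}_D\zeta_c(t)-o(\rho).$$
For the reverse inequality we use $\hat G(t)\le\mathrm{GCM}_{D'}C_n(t)$. Here we take $D'=\{t\}$ if $D=\{t\}$, and otherwise let $D'$ increase sufficiently slowly to $D$. Then (5.8) and (5.9) give the matching upper bound, with error $o(\rho+\delta)$.

The function $\zeta_c-n^{-1/2}W_n$ is almost surely affine on $D$. Therefore
$$\hat G(t)-G(t)=\zeta^Y(t)-n^{-1/2}\mathcal RW_n(t)+o(\rho+\delta).$$
On $L$ all three terms are uniformly $O(\rho+\delta)$, so we can integrate by bounded convergence. On $L^c$ we use $\|\mu'\|\le K\sigma/w$, with (5.4) and Lemma 3.3(ii) for the left side, and (5.1) and (5.5) for the right side. This gives
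$$\int(\hat G-G)\,d\mu=\int\zeta^Y\,d\mu-n^{-1/2}\Phi(W_n)+o_p(\rho+\delta). \tag{5.10}$$

*Step 4.* We have $c_n-EXY=(\mathbb P_n-P)XY+O(\rho^2)$. For $k=g$, $\mu$ and $\mu g$,
$$\int(1\{T\le t\}-t)\,dk(t)=Ek(T)-k(T)\quad\text{almost surely}.$$
Since $\mu$ is continuous, $\mu\,dg+g\,d\mu=d(\mu g)$. Hence
$$(\mathbb P_n-P)XY+\int\zeta^Xdg+\int\zeta^Yd\mu=(\mathbb P_n-P)\{X-\mu(T)\}\{Y-g(T)\}=n^{-1/2}Z_n.$$
Inserting (5.6), (5.7) and (5.10) in (5.2) completes the proof, as $\eta$ was arbitrary. ∎

*Proof of Theorem 5.1.* We have $\hat\alpha_n-\alpha_0=O_p(\rho)$ by Theorem 4.1, and $n^{-1/2}\Xi_n=O_p(\rho)$. Put
$$V_n(\alpha)=n^{-1/2}\Pi_{\alpha_0}\Xi_n-A(\alpha-\alpha_0).$$
By Lemma 5.1, for $\alpha=\alpha_0+O_p(\rho)$,
$$\|S_n(\alpha)\|^2=n^{-1}(\alpha_0^T\Xi_n)^2+\|V_n(\alpha)\|^2+o_p(\rho^2).$$
At the unit vector in the direction of $\alpha_0+n^{-1/2}A^-\Xi_n$, we have $V_n=o_p(\rho)$. So $V_n(\hat\alpha_n)=o_p(\rho)$ as well. Since $\|A^-\|\le K/\kappa$ and $\alpha_0^T(\alpha-\alpha_0)=-\delta^2/2$, this gives
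$$\hat\alpha_n-\alpha_0=n^{-1/2}A^-\Xi_n+o_p(\rho). \tag{5.11}$$

*Part (i).* The class $\{\varepsilon1\{T\le t\}\}$ is Donsker, so $(Z_n,W_n)\to_d(Z,W)$. The map $x\mapsto\int_L\mathcal Rx\,d\mu$ is continuous in the supremum norm, and (5.1) controls the integral over $L^c$. Hence $\Xi_n\to_dZ-\Phi(W)$, and (5.11) gives the limit.

Now let $\hat\alpha_n$ be a crossing of zero in the hemisphere. As $S$ is continuous, each coordinate of $\Pi_{\hat\alpha_n}S(\hat\alpha_n)$ is at most $\sup\|S_n-S\|$ in absolute value. So $\hat\alpha_n-\alpha_0=O_p(\rho)$ by Lemma 3.4. On balls of radius $O(\rho)$ around $\alpha_0$ we have $\Pi_\alpha S_n(\alpha)=V_n(\alpha)+o_p(\rho)$ uniformly, and $V_n$ is continuous. Hence $V_n(\hat\alpha_n)=o_p(\rho)$, and (5.11) holds again.

For existence, Lemma 3.4 and Theorem 4.1 show that, with probability tending to one, $\alpha_0^TS_n>0$ near the equator $\alpha^T\alpha_0=0$. Let $S_n^h$ be the average of $S_n$ over caps of small radius $h$. The continuous tangent field $\Pi_\alpha S_n^h(\alpha)$ points into the hemisphere along the equator, so it has a zero in the hemisphere by Brouwer's theorem. Any limit point of these zeros as $h\to0$ is a crossing of zero.

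If $\Pi_{\alpha_0}\mu$ is constant on each flat, then $A^-\Phi(W)=0$. Conversely, let $\operatorname{Var}(\varepsilon\mid X)$ be a positive constant. Then $W$ is a multiple of Brownian motion, and it is uncorrelated with $Z$ and hence independent of it. If the limit has the law of $A^-Z$, characteristic functions show that $\Pi_{\alpha_0}\Phi(W)=0$ almost surely.

Suppose, more generally, that $\Pi_{\alpha_0}\Phi(W)$ is almost surely equal to a constant $c$. Let $x\ge0$ be smooth with compact support in a flat, so that $\mathcal Rx=x$. By the Cameron–Martin theorem and positive homogeneity, $\Pi_{\alpha_0}\Phi(x+W/N)=c/N$ almost surely for each $N$. Letting $N\to\infty$ and using (3.2), we get $\Pi_{\alpha_0}\int x\,d\mu=0$. So $\Pi_{\alpha_0}\mu$ is constant on the flat.

*Part (ii).* Here $\Phi(W_n)=O_p(1)=o_p(\sqrt d)$, so (5.11) gives the expansion. Put $B_i=\varepsilon_iA^-\{X_i-\mu(T_i)\}$. Then
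$$\|A^-Z_n\|^2=\frac1n\sum_i\|B_i\|^2+\frac1n\sum_{i\ne k}B_i^TB_k.$$
The variables $\|B_i\|^2/d$ are bounded in $L_r$ for $1<r<p/2$. So the first term is $\operatorname{tr}(A^-\Sigma A^-)+o_p(d)$. The second has mean zero and variance at most $2\operatorname{tr}\{(A^-\Sigma A^-)^2\}=O(d)$. ∎

For the next result we select the minimizer equivariantly. That is, we apply an independent uniformly distributed orthogonal matrix to the covariates, select a minimizer by any fixed measurable rule, and transform back.

**Corollary 5.1.** *Let $X\sim N(0,I)$, and let $Y$ be conditionally independent of $X$ given $U$. Let the law of $(U,Y)$ be fixed and satisfy (A1). If $d=o(n)$, then for any unit vectors $v_n\perp\alpha_0$,*
$$\sqrt n\,v_n^T\hat\alpha_n\to_dN\big(0,\;E\varepsilon^2/\{E(UY)\}^2\big).$$

*Proof.* Condition (A3) follows from (3.3), since $j\le Kw\log(e/w)$. We have $\Pi_{\alpha_0}\mu=0$, $A=E(UY)\Pi_{\alpha_0}$ and $\Sigma=E\varepsilon^2\,\Pi_{\alpha_0}$. Along subsequences with bounded $d$, Theorem 5.1(i) applies. If $d\to\infty$, part (ii) gives
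$$\frac nd\|\Pi_{\alpha_0}\hat\alpha_n\|^2\to_p\frac{E\varepsilon^2}{\{E(UY)\}^2}.$$
The law of $\hat\alpha_n$ is invariant under orthogonal maps fixing $\alpha_0$. So $\Pi_{\alpha_0}\hat\alpha_n=\|\Pi_{\alpha_0}\hat\alpha_n\|\Theta$, where $\Theta$ is uniform on the unit sphere of $\alpha_0^\perp$. Finally, $\sqrt d\,v_n^T\Theta\to_dN(0,1)$. ∎

## 6. Asymptotic normality of a tilted score estimator

For homoscedastic errors, the term $\Phi(W)$ only adds independent noise and bias. It can be removed by making the regression strictly increasing. Adding an increasing function of the true index was suggested as a proof device in the discussion of Assumption A3 in [3]. Using ranks turns this idea into an estimator.

Fix any $\lambda>0$. Let $\tilde S_n(\alpha)$ be $S_n(\alpha)$ computed from the responses
$$Y_i+\lambda R_i(\alpha)/n,$$
where $R_i(\alpha)$ is the midrank of $\alpha^TX_i$. Let $\hat\alpha_n$ minimize $\|S_n\|$, and let $\tilde\alpha_n$ minimize $\|\tilde S_n\|$ over the unit vectors with $\|\alpha-\hat\alpha_n\|\le n^{-1/4}$.

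**Theorem 6.1.** *Let the law of $(X,Y)$ be fixed and satisfy (A1)–(A3). Then, for every $\lambda>0$,*
$$\sqrt n(\tilde\alpha_n-\alpha_0)\to_dN(0,A^-\Sigma A^-).$$

*Proof.* Let $\Lambda(t)=-\lambda t(1-t)/2$. The centered diagram of the $\lambda R_i/n$ is the linear interpolation $\Lambda_n\ge\Lambda$ of $\Lambda$ at the knots of $C_n$. Almost surely no hyperplane contains more than $d$ of the $X_i$. So $\Lambda_n\to\Lambda$ uniformly in $\alpha$ and $t$.

Put $\tilde G=\mathrm{GCM}(C_n+\Lambda_n)$, and redefine $\hat G=\tilde G-\Lambda_n$ and $\hat g=\hat G'$. Then (4.1) and (5.2) hold for $\tilde S_n$. So does (5.4), because $G+\Lambda_n-K\rho w^\gamma$ is a convex minorant of $C_n+\Lambda_n$.

Steps 1 and 2 of Lemma 5.1 used only the following properties of the pair $(\hat G,G)$:

* both functions are convex and lie between $-Kw^{1-1/p}$ and $0$;
* $\hat G\ge G-K\rho w^\gamma$, and $\hat G\to G$ uniformly;
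* $\int\ell^\theta\,dG'<\infty$.

The pairs $(\tilde G,G+\Lambda)$ and $(\Lambda_n,\Lambda)$ have these properties. Subtracting the conclusions for the two pairs gives (5.6) and (5.7).

In Step 3, let $[t_-,t_+]\ni t$ be a linear piece of $\tilde G$. It shrinks to $t$, because $G+\Lambda$ is strictly convex. By the convexity of $\Lambda_n$, $\hat G(t)$ is at least the value at $t$ of the chord of $C_n$ between $t_-$ and $t_+$. Also $\hat G(t)\le C_n(t)$. So (5.8) gives
$$\hat G(t)-G(t)=\zeta^Y(t)+o(\rho+\delta)$$
at every continuity point of $g$. Hence Lemma 5.1 holds for $\tilde S_n$, with $Z_n$ in place of $\Xi_n$.

With probability tending to one, the search region contains any given ball of radius $O(\rho)$ around $\alpha_0$. So $\|\tilde S_n(\tilde\alpha_n)\|\le\|\tilde S_n(\alpha_0)\|=O_p(\rho)$. Since $\tilde\alpha_n\to_p\alpha_0$ and $A$ is positive definite on $\alpha_0^\perp$, the expansion gives $\tilde\alpha_n-\alpha_0=O_p(\rho)$. The argument leading to (5.11) now yields $\sqrt n(\tilde\alpha_n-\alpha_0)=A^-Z_n+o_p(1)$. ∎

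## 7. Conclusion

The $\sqrt n$ behavior of the simple score estimator does not depend on smoothness of the link. The derivative $\psi_0'$ is replaced by the measure $d\psi_0$, and the identifiability and rank conditions follow from monotonicity. The limit is the familiar normal law unless the link has a flat part on which the conditional mean of the covariates varies orthogonally to the index. In that case the tilted estimator restores the normal limit. For isotropic log-concave covariates, the SSE has the optimal rate in every dimension $d\le n$.

We have not treated the efficient score estimator or the spline estimator of [9], both of which estimate a derivative of the link. For $d\to\infty$, our expansion holds in Euclidean norm. It gives normality of individual contrasts for standard normal covariates, and the corresponding question for other log-concave laws is left open.

## References

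[1] Adamczak, R., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* **23**, 535–561.

[2] Balabdaoui, F. and Groeneboom, P. (2021). Profile least squares estimators in the monotone single index model. In *Advances in Contemporary Statistics and Econometrics*. Springer. arXiv:2001.05454.

[3] Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scand. J. Statist.* **46**, 517–544. arXiv:1712.05593.

[4] Beare, B. K. and Fang, Z. (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. *Electron. J. Statist.* **11**, 3841–3870.

[5] Bourgain, J. (1999). Random points in isotropic convex sets. In *Convex Geometric Analysis*, MSRI Publ. **34**, 53–58.

[6] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42**, 1564–1597.

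[7] Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2020). On rank estimators in increasing dimensions. *J. Econometrics* **214**, 379–412.

[8] Gouriéroux, C., Laurent, J.-P. and Scaillet, O. (2000). Sensitivity analysis of values at risk. *J. Empirical Finance* **7**, 225–245. (An earlier source for the derivative of the quantile computed in the proof of Lemma 3.2.)

[9] Groeneboom, P. (2018). The Lagrange approach in the monotone single index model. arXiv:1812.01380.

[10] Jankowski, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. *Ann. Statist.* **42**, 625–653.

[11] Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. *Proc. 22nd Conference on Learning Theory*.

[12] Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44**, 2756–2779. arXiv:1404.2298.

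[13] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.

[14] Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

[15] Schuhmacher, D., Hüsler, A. and Dümbgen, L. (2011). Multivariate log-concave distributions as a nearly parametric model. *Stat. Risk Model.* **28**, 277–295. arXiv:0907.0250.

[16] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[17] Xu, M. and Otsu, T. (2020). Score estimation of monotone partially linear index model. *J. Nonparametr. Stat.* **32**, 838–863.
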